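# Beyond Exact Low Rank: Minimax Regret with Redundant Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with expert advice distributes its weight over $N$ experts for $T$ rounds and competes with the best of them. If the loss matrix has small rank, the regret need not depend on $N$, even when the subspace is unknown. Hazan, Koren, Livni, and Mansour (2016) asked whether similar guarantees hold against an adversary under two weaker forms of redundancy: bounded max-norm and small approximate rank. We answer both questions negatively and determine what can be achieved instead.

For max-norm at most $\tau$, we find the minimax regret up to universal constants for every $N$, $T$, and $\tau$. For fixed $\tau$, the best guarantee independent of $N$ is $(\pi+o(1))\,\tau T/\ln T$. For large $N$ and long horizons, the minimax regret is $(\pi+o(1))\,\tau\sqrt{2T\ln N}/\ln\ln N$.

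For matrices within entrywise distance $\varepsilon$ of rank $d$, the minimax regret is $\min\{T,\sqrt{T\ln N},\sqrt{dT}+\varepsilon\sqrt{dT\ln N}\}$ up to powers of $\ln\ln N$. An adversary can thus amplify the approximation error by about $\sqrt d$.

## 1 Introduction

Prediction with expert advice has worst-case regret of order $\sqrt{T\ln N}$ (Cesa-Bianchi and Lugosi, 2006). Large pools, however, contain many experts that behave alike. One would like the regret to reflect the complexity of the $N\times T$ loss matrix, without having to describe its structure to the learner beforehand.

Hazan et al. (2016) showed that this is possible when the matrix has rank $d$. They obtained regret $O(d\sqrt T)$ and proved a lower bound of $\Omega(\sqrt{dT})$, which Koren and Livni (2017) matched up to a logarithmic factor. Exact rank is a fragile assumption, and Hazan et al. left two relaxations open in the adversarial setting.

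1. **Max-norm.** Suppose that the losses are inner products of unknown bounded vectors in a Hilbert space. Is regret $O(\sqrt T)$ possible, independently of $N$?
2. **Approximate rank.** Suppose that the losses are entrywise $\varepsilon$-close to a matrix of rank $d$. Is the rate $O(\sqrt{dT}+\varepsilon\sqrt{T\ln N})$, which holds for stochastic losses, still possible?

Our analysis starts from a family of *staircase* matrices. A shrinking group of experts shares one loss sequence, and experts that have left the group incur zero loss. These matrices have logarithmic max-norm and polylogarithmic approximate rank, yet the learner cannot tell which experts will remain. This rules out both proposed rates.

We then show that the logarithm is exactly what a learner can save. Our *harmonic tracker* imitates a target expert by averaging experts that agreed with it in the past, with weights roughly inversely proportional to their age. Its error is a discrete Hilbert transform of the hidden embeddings. The error can therefore be bounded without ever estimating those embeddings.

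**Contributions.**

- We determine the minimax regret under a max-norm constraint for all parameter values. The rate has three regimes and is attained by a polynomial-time randomized algorithm (Theorem 12).
- We identify the leading constant, both for unlimited pools and for long horizons (Theorem 13).
- We refute the proposed approximate-rank bound, even with any polynomial dependence on $d$ in its first term (Corollary 8). We determine the correct rate up to powers of $\ln\ln N$ (Theorem 14).

## 2 Related Work

Redundancy among experts has been measured in several ways. Quantile bounds help when many experts are good (Chaudhuri et al., 2009). Branching and covering bounds help when there are few distinct loss sequences (Gofer et al., 2013; Cohen and Mannor, 2017). The adversary in Proposition 5 follows the branching construction of Gofer et al. Our additions are to control its max-norm and approximate rank, and to prove that the resulting lower bounds are sharp or nearly so.

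**Structured loss matrices.** The closest works are Hazan et al. (2016) and Koren and Livni (2017). Foster et al. (2017) give adversarial bounds in terms of rank, approximate rank, and max-norm. Those bounds carry additional factors logarithmic in $N$, so they leave open the dependence studied here. Barman et al. (2018) treat sums of structured loss sets when the structure is known to the learner.

**Techniques.** The logarithmic norm of triangular truncation and its connection with the Hilbert transform are classical (Kwapień and Pełczyński, 1970; Mathias, 1993). We use the square-root factorization studied by Fichtenberger et al. (2023).

Running one learner for each guess of a target's labels is due to Ben-David et al. (2009). Voting among previously consistent hypotheses appears in Assos et al. (2023) and Kozachinskiy and Steifer (2024). Our aggregation step uses the Prod update of Cesa-Bianchi et al. (2007). The determinant argument for approximate rank adapts the analysis of greedy reduced bases by DeVore et al. (2013).

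## 3 Preliminaries

**Prediction with expert advice.** Let $N\ge2$ and $T\ge1$. In round $t$, the learner chooses a distribution $p_t$ on $[N]$ and then observes $\ell_t\in[-1,1]^N$. The loss matrix has entries $L_{it}=\ell_t(i)$, and

$$
\mathrm{Reg}(L)=\sum_{t=1}^T\langle p_t,\ell_t\rangle-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i).
$$

**Definition 1 (Two measures of redundancy).** The *max-norm* of $L$, also called its $\gamma_2$ norm, is

$$
\|L\|_{\max}=\min\Big\{\max_i\|u_i\|_2\cdot\max_t\|v_t\|_2\;:\;L_{it}=\langle u_i,v_t\rangle\ \text{ for all } i,t\Big\}.
$$

The *approximate rank* $\operatorname{rank}_\varepsilon(L)$ is the least rank of a matrix whose entries differ from those of $L$ by at most $\varepsilon$.

Let $\mathcal R_{\max}(N,T,\tau)$ be the minimax expected regret over matrices $L\in[-1,1]^{N\times T}$ with $\|L\|_{\max}\le\tau$. Define $\mathcal R_{\rm rk}(N,T,d,\varepsilon)$ in the same way under the constraint $\operatorname{rank}_\varepsilon(L)\le d$. The learner knows these parameters but receives no factorization.

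Regret is linear in $p_t$, so averaging over a learner's internal randomness gives a deterministic learner with the same guarantee. The minimax values are therefore the same for oblivious and adaptive adversaries.

**Notation.** Throughout,

$$
K=\min\{T,\ln N\},\qquad \Lambda=\ln(e+K),\qquad a=\min\{1,\tau/\Lambda\},\qquad b=\min\{1,\tau\}.
$$

Then $a\le b\le a\Lambda$, and $\|L\|_{\max}\le\tau$ implies $|L_{it}|\le b$. The letters $c,C$ denote positive universal constants.

**Lemma 2 (Hedge; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *Given $M$ online strategies with losses in $[-b,b]$, exponential weighting has regret at most $b\sqrt{2T\ln M}$ to each of them, on every sequence.*

Together with the trivial bound $2bT$, this gives regret at most $2b\sqrt{TK}$ without using any redundancy.

**Max-norm facts.** The max-norm is a norm, and the following properties are immediate from its definition.

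- Duplicating rows or columns, or adding zero rows or columns, leaves it unchanged.
- Multiplying the columns by numbers in $[-s,s]$ multiplies it by at most $s$.
- The norm of a block-diagonal matrix is the largest norm of a block.
- A matrix with entries in $[-s,s]$ and at most $M$ distinct rows, or at most $M$ distinct columns, has norm at most $s\sqrt M$.

## 4 The Cost of Hidden Structure

If the vectors $u_i$ were known, online gradient descent over their convex hull would have regret $O(\tau\sqrt T)$. This section shows how much is lost when they are hidden. Proofs are in Appendix A.

### 4.1 Staircase Losses: Many Phases, Small Norm

**Definition 3 (Staircase matrix).** Divide an initial segment of the rounds into $k$ consecutive phases, and let $\phi(t)$ be the phase of round $t$. Assign each expert an exit phase $\kappa(i)\in[k+1]$. A *staircase matrix of height $s$* satisfies

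$$
L_{it}=y_t\quad\text{if }\phi(t)<\kappa(i),\qquad L_{it}=0\quad\text{if }\phi(t)>\kappa(i),
$$

for some numbers $y_t\in[-s,s]$. The diagonal blocks $D_j=(L_{it})_{\kappa(i)=j,\ \phi(t)=j}$ are unrestricted. Any rounds after phase $k$ have zero loss.

**Proposition 4 (Norm of a staircase).** *Every such matrix satisfies*

$$
\|L\|_{\max}\le s\Big(2+\frac{\ln k}{\pi}\Big)+\max_j\|D_j\|_{\max}.
$$

An adversary can thus use $k$ phases while shrinking the shared losses by only a factor of order $\ln k$. The losses that an expert incurs during its exit phase need not shrink by this factor.

### 4.2 Two Adversaries, Two Sources of Regret

The first adversary repeatedly splits the surviving group and keeps its luckiest part.

**Proposition 5 (Branching).** *Let $M\ge2$, $1\le k\le T$, $M^k\le N$, and $s\in[0,1]$. Let $\xi_1,\xi_2,\dots$ be i.i.d. mean-zero vectors in $\{\pm1\}^M$, and put*

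$$
\mu(n)=\mathbb E\max_{m\in[M]}\sum_{t\le n}\xi_t(m).
$$

*There is a random matrix $L\in[-1,1]^{N\times T}$ such that, for every learner,*

$$
\|L\|_{\max}\le s\Big(2+\sqrt M+\frac{\ln k}{\pi}\Big)\ \text{ always},\qquad \mathbb E\,\mathrm{Reg}(L)\ge sk\,\mu(\lfloor T/k\rfloor).
$$

*In the binary case, where $M=2$ and $\xi_t(2)=-\xi_t(1)$, the expected regret is at least $s\sqrt{kT}/2$. In that case $L$ has rank at most $k$, at most $k+1$ distinct rows, and at most $2k+1$ distinct columns.*

The second adversary gives survivors a small, steady advantage. It offsets this advantage with a large loss at the moment of exit.

**Proposition 6 (Attrition).** *Let $1\le k\le T$ and $s,s'\in(0,1]$. There is a random matrix $L\in[-1,1]^{N\times T}$ such that, for every learner,*

$$
\|L\|_{\max}\le s\Big(2+\frac{\ln k}{\pi}\Big)+s'\ \text{ always},\qquad
\mathbb E\,\mathrm{Reg}(L)\ge sk\Big(1-\exp\big(-(N-1)e^{-ks/s'}\big)\Big).
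$$

### 4.3 Why the Stochastic Rate Fails

A binary branching matrix has few distinct rows and columns, however large $N$ is. A random projection then converts its small max-norm into small approximate rank.

**Proposition 7 (Approximate-rank lower bound).** *For every integer $d\ge1$ and every $\varepsilon\in[0,1]$,*

$$
\mathcal R_{\rm rk}(N,T,d,\varepsilon)\ge c\left(\sqrt{T\min\{d,K\}}+\min\Big\{1,\frac{\varepsilon\sqrt d}{\Lambda^{3/2}}\Big\}\sqrt{TK}\right).
$$

**Corollary 8 (Failure of the stochastic rate).** *Fix any $m\ge1$. No learner guarantees regret*

$$
O\Big(\big(d^m\sqrt T+\varepsilon\sqrt{T\ln N}\big)\ln^m (eT)\Big)
$$

*for all parameter values and all matrices with $\operatorname{rank}_\varepsilon(L)\le d$.*

**Synthesis.** Under the max-norm constraint, branching forces regret of order $a\sqrt{TK}$. Attrition forces regret of order $\min\{aT,b\ln N\}$. The next section shows that no adversary can do more than a constant factor better than the stronger of these two.

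## 5 The Harmonic Tracker

The algorithm has two levels. It first builds a small family of strategies, one of which imitates the best expert in mean square. It then uses each strategy as a baseline for learning over the full pool. Proofs are in Appendices B and C.

### 5.1 Construction and Prediction

Fix integers $2\le W\le n\le T$. Split the rounds into consecutive nonempty blocks $B_1,\dots,B_n$, each of length at most $\lceil T/n\rceil$. Independently sample a uniform round $t_j$ from each block. Partition $[-b,b]$ into $n$ intervals of equal length, and set

$$
h_l=\frac1l-\frac1W\quad(1\le l\le W),\qquad H=\sum_{l=1}^W h_l=\ln W+O(1).
$$

**Definition 9 (Harmonic tracker).** Fix a code $z\in[n]^n$. For $j\in[n]$, let $e_j^z$ be the first expert whose loss in round $t_{j'}$ lies in interval $z_{j'}$ for every $j'\le j$. Set $e_j^z=1$ if there is no such expert, and also for $j\le0$. In every round $t\in B_j$, tracker $z$ plays

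$$
q_t^z=\frac1H\sum_{l=1}^W h_l\,\delta_{e^z_{j-l}},
$$

where $\delta_e$ is the point mass on expert $e$.

This prediction uses only completed blocks. Each expert $i$ has a *true code*, which lists the intervals containing $\ell_{t_1}(i),\dots,\ell_{t_n}(i)$. The learner does not know the best expert's code, so it runs all $n^n$ trackers.

### 5.2 Tracking Error

**Proposition 10 (Mean-square tracking).** *Fix $L$ with $\|L\|_{\max}\le\tau$. Fix an expert $i$, and let $z$ be its true code. Then*

$$
\mathbb E\sum_{t=1}^T\big(\langle q_t^z,\ell_t\rangle-\ell_t(i)\big)^2\le\alpha^2T,
\qquad
\alpha=\sqrt{1+\frac nT}\left(\frac{\pi\tau}{H}\sqrt{1+\frac{2W}{n}}+\frac{2b}{n}\right).
$$

Experts selected after round $t_j$ agree with the target on that round, up to rounding. The tracking error is therefore an average over past selections minus the corresponding average over future selections. This difference is a discrete Hilbert transform, whose norm is at most $\pi$, divided by $H\approx\ln W$.

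**Proposition 11 (From tracking to regret).** *With $\alpha$ as above,*

$$
\mathcal R_{\max}(N,T,\tau)\le\min\Big\{\alpha T,\ \alpha\sqrt{2T\ln N}+2b\ln N\Big\}+b\sqrt{2Tn\ln n}.
$$

The last term is the cost of guessing the code. Since $\alpha$ depends only logarithmically on $W$, we can take $n$ well below $K$ without changing the leading constant.

### 5.3 Minimax Regret under a Max-Norm Constraint

**Theorem 12 (Minimax rate).** *For all $N\ge2$, $T\ge1$, and $\tau>0$,*

$$
\mathcal R_{\max}(N,T,\tau)=\Theta\Big(\min\big\{aT,\ a\sqrt{T\ln N}+b\ln N\big\}\Big),
$$

*with universal constants.*

For $\tau=1$ and large $N$ and $T$, the theorem gives the following orders.

| Horizon | Unrestricted losses | Max-norm at most $1$ |
|---|---|---|
| $T\le\ln N$ | $T$ | $T/\ln T$ |
| $\ln N\le T\le\ln N\,(\ln\ln N)^2$ | $\sqrt{T\ln N}$ | $\min\{T/\ln T,\ \ln N\}$ |
| $T\ge\ln N\,(\ln\ln N)^2$ | $\sqrt{T\ln N}$ | $\sqrt{T\ln N}/\ln\ln N$ |

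**Theorem 13 (Leading constants).** *Fix $\tau>0$.*

*(i) As $T\to\infty$,*

$$
\sup_N\mathcal R_{\max}(N,T,\tau)=(\pi+o(1))\,\frac{\tau T}{\ln T}.
$$

*(ii) If $N\to\infty$ and $T/\big(\ln N\,(\ln\ln N)^2\big)\to\infty$, then*

$$
\mathcal R_{\max}(N,T,\tau)=(\pi+o(1))\,\frac{\tau\sqrt{2T\ln N}}{\ln\ln N}.
$$

A hidden Hilbert-space embedding therefore suffices for vanishing average regret, uniformly over all pool sizes. For fixed $\tau$, however, reaching average regret $\delta$ takes $\exp((\pi+o(1))\tau/\delta)$ rounds as $\delta\to0$. With a known embedding, $O(\tau^2/\delta^2)$ rounds suffice.

### 5.4 Minimax Regret under Approximate Rank

The same two-level design handles approximate rank. Here the code records the target's losses on the few rounds that separate previously similar experts.

**Theorem 14 (Approximate rank).** *For every integer $d\ge1$ and every $\varepsilon\in[0,1]$,*

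$$
\mathcal R_{\rm rk}(N,T,d,\varepsilon)\le C\min\Big\{\sqrt{TK},\ \Lambda\sqrt{dT}+\varepsilon\sqrt{\Lambda\,dTK}\Big\}.
$$

*This matches Proposition 7 within a factor $O(\Lambda^2)$.*

Since $\Lambda\le\ln(e+\ln N)$, the minimax regret is

$$
\min\Big\{T,\ \sqrt{T\ln N},\ \sqrt{dT}+\varepsilon\sqrt{dT\ln N}\Big\}
$$

up to powers of $\ln\ln N$. Once $d\ge\Lambda^3/\varepsilon^2$, approximate rank gives at most a constant-factor improvement over unrestricted losses.

## 6 Conclusion

The adversarial guarantees for exact low rank do not extend at the proposed rates to bounded max-norm or approximate rank. Staircase losses are the obstruction in both cases. For the max-norm, harmonic averaging of previously consistent experts matches this obstruction, including the leading constant in two asymptotic regimes. For approximate rank, the approximation error is amplified by $\sqrt d$, up to powers of $\ln\ln N$.

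## A Staircase Lower Bounds

### A.1 Proof of Proposition 4

Let $\Delta$ be the $k\times k$ matrix with $\Delta_{jl}=\mathbf 1\{l\le j\}$. The coefficients of $(1-x)^{-1/2}$ are $g_j=4^{-j}\binom{2j}{j}$. They satisfy $g_0=1$ and $g_j^2\le1/(\pi j)$ for $j\ge1$.

Let $G$ be lower triangular with $G_{jl}=g_{j-l}$. Squaring the generating function shows that $G^2=\Delta$. Every row and column of $G$ has squared length at most $\sum_{j<k}g_j^2$, so

$$
\|\Delta\|_{\max}\le\sum_{j=0}^{k-1}g_j^2\le1+\frac{1+\ln k}{\pi}\le2+\frac{\ln k}{\pi}.
$$

Write $L=L'+D$, where $L'_{it}=y_t\mathbf 1\{\phi(t)\le\kappa(i)-1\}$ and $D$ consists of the diagonal blocks. The matrix $L'$ is obtained from a submatrix of $\Delta$ by duplication, zero padding, and column scaling by numbers in $[-s,s]$. Hence $\|L'\|_{\max}\le s\|\Delta\|_{\max}$. Also $\|D\|_{\max}=\max_j\|D_j\|_{\max}$. The triangle inequality completes the proof. ∎

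### A.2 Proof of Proposition 5

Index $M^k$ experts by the strings in $[M]^k$, and let any remaining experts be duplicates. Use $k$ phases of length $\lfloor T/k\rfloor$. Initially every expert is active.

In a round $t$ of phase $j$, an active expert whose $j$-th symbol is $m$ has loss $-s\xi_t(m)$. Inactive experts have loss zero. At the end of the phase, select a symbol $m$ maximizing the sum of $\xi_t(m)$ over that phase. Active experts with a different $j$-th symbol become inactive and receive exit phase $j$. Experts that survive all phases receive exit phase $k+1$.

This is a staircase of height $s$, with $y_t$ equal to the loss of the selected symbol. Each diagonal block has at most $M$ distinct rows, so Proposition 4 gives the norm bound.

Conditionally on the past, every coordinate of $\ell_t$ has mean zero. Every learner therefore has expected loss zero. The surviving string has expected total loss $-sk\,\mu(\lfloor T/k\rfloor)$, which proves the regret bound.

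In the binary case, Khintchine's inequality gives $\mu(n)\ge\sqrt{n/2}$. Since $\lfloor T/k\rfloor\ge T/(2k)$, the expected regret is at least $s\sqrt{kT}/2$. All columns in one phase agree up to sign, which gives the bounds on the rank and on the number of distinct columns. Each row is determined by its exit phase, so there are at most $k+1$ distinct rows. ∎

### A.3 Proof of Proposition 6

Use $k$ phases of one round each. Expert 1 always has loss zero and is assigned exit phase 1. All other experts start active.

In each phase, every active expert independently exits with probability $s/(s+s')$ and incurs loss $s'$. Otherwise it stays active and incurs loss $-s$. After exiting, it has loss zero.

This is a staircase of height $s$. Each diagonal block is a single column with entries in $[0,s']$, so Proposition 4 gives the norm bound.

All losses have conditional mean zero, so every learner has expected loss zero. Each of the $N-1$ initially active experts survives with probability $(1+s/s')^{-k}\ge e^{-ks/s'}$, independently of the others. Thus a survivor exists with probability at least $1-\exp(-(N-1)e^{-ks/s'})$. The best total loss is $-sk$ on this event and at most zero otherwise. ∎

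### A.4 Proofs of Proposition 7 and Corollary 8

Put $k_0=\min\{T,\lfloor\log_2N\rfloor\}$, so that $K/2\le k_0\le2K$. The binary case of Proposition 5, with $s=1$ and $k=\min\{d,k_0\}$, produces matrices of rank at most $d$. It gives regret at least $c\sqrt{T\min\{d,K\}}$.

For the second term we use a standard random projection argument (see Alon et al., 2013). Let $\Gamma$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. The chi-square tail bound and polarization give, for $0<x<1$,

$$
\Pr\big(|\langle\Gamma u,\Gamma v\rangle-\langle u,v\rangle|>x\|u\|\|v\|\big)\le4e^{-dx^2/8}.
$$

Suppose that $L$ has $Q$ entries after duplicate rows and columns are removed. Apply this inequality to an optimal factorization of the reduced matrix, with $x=\sqrt{8\ln(8Q)/d}$. A union bound yields a matrix of rank at most $d$ within entrywise distance

$$
\|L\|_{\max}\sqrt{8\ln(8Q)/d}
\tag{1}
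$$

of $L$. If $x\ge1$, the zero matrix has this property.

Now take the binary construction with $k=k_0$. Then $Q\le(k_0+1)(2k_0+1)$, and

$$
\|L\|_{\max}\le s\Big(2+\sqrt2+\frac{\ln(2K)}{\pi}\Big)\le4s\Lambda.
\tag{2}
$$

The distance in (1) is thus at most $Cs\Lambda^{3/2}/\sqrt d$. Choose $s=\min\{1,\varepsilon\sqrt d/(C\Lambda^{3/2})\}$. Every realization then has $\operatorname{rank}_\varepsilon(L)\le d$, and the expected regret is at least $s\sqrt{k_0T}/2$. The larger of our two lower bounds is at least their average, which proves Proposition 7.

For Corollary 8, take $N=2^T$, $\varepsilon=T^{-1/(8m)}$, and $d=\lceil\Lambda^3/\varepsilon^2\rceil$. Proposition 7 gives regret $\Omega(T)$. The proposed upper bound is at most $T^{3/4}+T^{1-1/(8m)}$ times a polylogarithmic factor, which is $o(T)$. ∎

## B The Harmonic Tracker

### B.1 A Discrete Hilbert Inequality

For a finitely supported sequence $(x_j)_{j\in\mathbb Z}$ of Euclidean vectors, define

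$$
(\mathcal Hx)_j=\sum_{l=1}^Wh_l\,(x_{j-l}-x_{j+l}).
$$

The Fourier multiplier of this convolution has modulus

$$
\left|\sum_{l=1}^W\Big(1-\frac lW\Big)\frac{2\sin l\theta}{l}\right|.
$$

The sum is a Fejér mean of the function $\pi-\theta$ on $(0,2\pi)$, whose Fourier series is $\sum_{l\ge1}2\sin(l\theta)/l$. The Fejér kernel is a probability density, so the modulus is at most $\pi$. Parseval's identity, applied to each coordinate, gives

$$
\sum_j\|(\mathcal Hx)_j\|^2\le\pi^2\sum_j\|x_j\|^2.
\tag{3}
$$

### B.2 Proof of Proposition 10

Fix a factorization of $L$ with $\|u_e\|\le\tau$ for all experts $e$ and $\|v_t\|\le1$ for all rounds $t$. Write $e_j=e_j^z$ and

$$
r_t=\langle q_t^z,\ell_t\rangle-\ell_t(i).
$$

For the analysis only, set $e_j=i$ for $n<j\le n+W$. Let $x_j=u_{e_j}$ for $1-W\le j\le n+W$, and let $x_j=0$ otherwise.

**Sampled rounds.** Expert $i$ is consistent with every prefix of its true code, so a consistent expert always exists in Definition 9. For $j\in[n]$ and $1\le l\le W$, the losses of $e_{j+l}$ and $i$ in round $t_j$ therefore lie in the same interval. Hence

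$$
\left|\frac1H\sum_{l=1}^Wh_l\,\ell_{t_j}(e_{j+l})-\ell_{t_j}(i)\right|\le\frac{2b}{n}.
$$

By the definition of the tracker,

$$
\langle q^z_{t_j},\ell_{t_j}\rangle-\frac1H\sum_{l=1}^Wh_l\,\ell_{t_j}(e_{j+l})=\frac1H\big\langle(\mathcal Hx)_j,v_{t_j}\big\rangle.
$$

Combining these displays gives $|r_{t_j}|\le\|(\mathcal Hx)_j\|/H+2b/n$. The sequence $x$ has at most $n+2W$ nonzero terms, each of norm at most $\tau$. By (3) and the triangle inequality in $\ell_2$,

$$
\Big(\sum_{j=1}^nr_{t_j}^2\Big)^{1/2}\le\frac{\pi\tau\sqrt{n+2W}}{H}+\frac{2b}{\sqrt n}.
\tag{4}
$$

This holds for every choice of the sampled rounds.

**All rounds.** The distribution played in block $B_j$ under the true code depends only on $t_1,\dots,t_{j-1}$, since these rounds also determine the first $j-1$ code symbols. The round $t_j$ is uniform on $B_j$ and independent of them. Therefore

$$
\mathbb E\sum_{t=1}^Tr_t^2=\sum_{j=1}^n|B_j|\;\mathbb E\,r_{t_j}^2\le\Big(\frac Tn+1\Big)\,\mathbb E\sum_{j=1}^nr_{t_j}^2.
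$$

Substituting (4) bounds the right-hand side by $\alpha^2T$. ∎

### B.3 Proof of Proposition 11

Fix $L$ and a best expert $i$, and let $z^\star$ be its true code.

**First bound.** Run Hedge over the $n^n$ trackers. By Lemma 2, its loss exceeds that of tracker $z^\star$ by at most $b\sqrt{2Tn\ln n}$. By Proposition 10 and Cauchy–Schwarz, the expected regret of that tracker is at most $\alpha T$.

**Second bound.** For each code $z$, define

$$
r_t^z(e)=\langle q_t^z,\ell_t\rangle-\ell_t(e)\in[-2b,2b].
$$

Run a separate copy of Prod for each code, with a learning rate $0<\eta<1/(2b)$:

$$
w_1^z(e)=1,\qquad w_{t+1}^z(e)=w_t^z(e)\big(1+\eta r_t^z(e)\big),\qquad p_t^z\propto w_t^z.
$$

Since $\ln(1+x)\le x$,

$$
\ln\sum_ew_{T+1}^z(e)\le\ln N+\eta\sum_t\langle p_t^z,r_t^z\rangle.
$$

For $|x|\le\beta<1$, the power series of the logarithm gives $\ln(1+x)\ge x-x^2/(2(1-\beta))$. Thus

$$
\ln w_{T+1}^z(i)\ge\eta\sum_tr_t^z(i)-\frac{\eta^2}{2(1-2b\eta)}\sum_tr_t^z(i)^2.
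$$

The baseline cancels in the difference $r_t^z(i)-\langle p_t^z,r_t^z\rangle=\langle p_t^z,\ell_t\rangle-\ell_t(i)$. The two displays therefore imply

$$
\sum_t\big(\langle p_t^z,\ell_t\rangle-\ell_t(i)\big)\le\frac{\ln N}{\eta}+\frac{\eta}{2(1-2b\eta)}\sum_tr_t^z(i)^2.
$$

This inequality holds for every code and every sample, so we may take $z=z^\star$. Choose

$$
\frac1\eta=2b+\alpha\sqrt{\frac{T}{2\ln N}}.
$$

By Proposition 10, the expectation of the right-hand side is at most $2b\ln N+\alpha\sqrt{2T\ln N}$. Running Hedge over the strategies $p^z$ adds at most $b\sqrt{2Tn\ln n}$.

The learner uses whichever of the two algorithms has the smaller bound. ∎

### B.4 Proof of Theorem 12

**Upper bound.** Suppose that $\tau\ge\Lambda$ or that $K$ is below a sufficiently large universal constant. Then $b=O(a)$, and the bound $2b\sqrt{TK}$ suffices.

For larger $K$, choose

$$
n=\lfloor K/\Lambda^4\rfloor,\qquad W=\lfloor n/\Lambda\rfloor.
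$$

As $K\to\infty$, we have $n/T\to0$, $W/n\to0$, and $H/\Lambda\to1$. Since $b\le\tau$, it follows that $\alpha=(\pi+o(1))\tau/\Lambda$, uniformly in the other parameters. Also $n\ln n\le K/\Lambda^3$. Proposition 11 becomes

$$
\mathcal R_{\max}\le\min\Big\{\alpha T,\ \alpha\sqrt{2T\ln N}+2b\ln N\Big\}+\frac{\tau\sqrt{2TK}}{\Lambda^{3/2}}.
\tag{5}
$$

In the remaining case $\tau<\Lambda$, we have $\alpha=O(a)$, and the last term is $O(a\min\{T,\sqrt{T\ln N}\})$. This proves the upper bound. The number of codes is $n^n\le e^K\le N$, so the randomized algorithm uses polynomially many arithmetic operations in $N$ and $T$.

**Lower bound from branching.** Use the binary case of Proposition 5 with $k=k_0$ and $s=a/4$. By (2), the max-norm is at most $\tau$. Hence

$$
\mathcal R_{\max}\ge c\,a\sqrt{TK}=c\min\{aT,\ a\sqrt{T\ln N}\}.
\tag{6}
$$

**Lower bound from attrition.** Use Proposition 6 with

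$$
s=\frac a8,\qquad s'=\frac b2,\qquad k=\min\Big\{T,\Big\lfloor\frac{4b}{a}\ln N\Big\rfloor\Big\}.
$$

Since $1\le b/a\le\Lambda$, we have $1\le k\le4\Lambda K$. Consequently $2+(\ln k)/\pi\le4\Lambda$, and the max-norm is at most $a\Lambda/2+b/2\le\tau$.

Moreover, $e^{-ks/s'}\ge1/N$. The expected regret is thus at least $sk(1-e^{-1/2})$, which gives

$$
\mathcal R_{\max}\ge c\min\{aT,\ b\ln N\}.
\tag{7}
$$

The maximum of (6) and (7) is at least a constant multiple of $\min\{aT,\ a\sqrt{T\ln N}+b\ln N\}$. ∎

### B.5 Proof of Theorem 13

**Part (i).** The minimax regret is nondecreasing in $N$, because duplicating an expert preserves the max-norm. For the upper bound we may therefore assume $\ln N\ge T$. Then $K=T$, and (5) gives $(\pi+o(1))\tau T/\ln T$.

For the lower bound, apply Proposition 6 with

$$
k=T,\qquad s=s'=\frac{\tau}{3+(\ln T)/\pi}.
$$

For large $T$ we have $s\le1$, and the max-norm is at most $\tau$. Letting $N\to\infty$ shows that $\sup_N\mathcal R_{\max}\ge sT$, as required.

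**Part (ii).** Here $K=\ln N$ and $\Lambda\sim\ln\ln N$. The assumption on $T$ gives $b\ln N=o(\tau\sqrt{T\ln N}/\Lambda)$, so (5) proves the upper bound.

For the lower bound, fix $M$. Apply Proposition 5 with independent sign coordinates and

$$
k=\lfloor\log_MN\rfloor,\qquad s=\frac{\tau}{2+\sqrt M+(\ln k)/\pi}\sim\frac{\pi\tau}{\ln\ln N}.
$$

Let $G_M$ be the expected maximum of $M$ independent standard Gaussian variables. The central limit theorem gives $\mu(n)/\sqrt n\to G_M$. The expectations converge because the normalized maximum has second moment at most $M$. Since $T/k\to\infty$,

$$
\mathcal R_{\max}\ge(1-o(1))\,\frac{\pi\tau\sqrt{T\ln N}}{\ln\ln N}\cdot\frac{G_M}{\sqrt{\ln M}}.
$$

This holds for every fixed $M$, and $G_M/\sqrt{\ln M}\to\sqrt2$ as $M\to\infty$. ∎

## C Approximate Rank: Proof of Theorem 14

The bound $2\sqrt{TK}$ always holds, and it proves the theorem when $K\le d$. Assume that $K>d$, and set

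$$
\bar\varepsilon=\max\{\varepsilon,K^{-1/2}\},\qquad
\nu=2+2\lceil\log_2(1/\bar\varepsilon)\rceil,\qquad
n=\nu d,\qquad
\sigma=10\,\bar\varepsilon\sqrt n.
$$

Partition $[-1,1]$ into $m=\lceil2/\bar\varepsilon\rceil$ intervals of length at most $\bar\varepsilon$. Both $\nu$ and $\ln m$ are $O(\Lambda)$.

The learner maintains a partition of the experts, initially with one cell. Call round $t$ a *splitting round* if some cell contains two experts whose losses differ by more than $\sigma$. After such a round, refine every cell according to the interval containing each expert's loss. In other rounds, leave the partition unchanged.

### C.1 There Are Fewer than $n$ Splitting Rounds

Suppose that $t_1<\dots<t_n$ are splitting rounds, with witnessing pairs $(i_j,i_j')$. Form the $n\times n$ matrix

$$
\widetilde A_{jl}=\ell_{t_l}(i_j)-\ell_{t_l}(i_j').
$$

It is entrywise within $2\bar\varepsilon$ of a matrix of rank at most $d$. For $l<j$, experts $i_j$ and $i_j'$ remained together after round $t_l$, so $|\widetilde A_{jl}|\le\bar\varepsilon$.

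Replace these entries by zero. The result is a triangular matrix $A$ with $|A_{jl}|\le2$ and $|A_{jj}|>\sigma$. It is entrywise within $3\bar\varepsilon$ of a matrix of rank at most $d$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the singular values of $A$. The entry bound and the Eckart–Young theorem give

$$
\sum_{j\le d}\lambda_j^2\le4n^2,\qquad\sum_{j>d}\lambda_j^2\le9\bar\varepsilon^2n^2.
$$

Apply the arithmetic–geometric mean inequality to each group. Since $n-d\ge n/2$,

$$
\sigma^n<|\det A|\le\Big(\frac{2n}{\sqrt d}\Big)^d\big(18\bar\varepsilon^2n\big)^{(n-d)/2}\le\Big(\frac{2n}{\sqrt d}\Big)^d\Big(\frac\sigma2\Big)^{n-d}.
$$

Rearranging and taking $d$-th roots yields $2^{\nu-1}<\sqrt\nu/(5\bar\varepsilon)$. Since $\sqrt\nu\le2^{\nu/2}$, this implies $2^{\nu/2}<2/(5\bar\varepsilon)$. Our choice of $\nu$ gives $2^{\nu/2}\ge2/\bar\varepsilon$, a contradiction.

### C.2 Regret Bound

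For each code $z\in[m]^n$, define a strategy as follows. After $j$ splitting rounds, it considers the cell of experts whose losses in those rounds lay in intervals $z_1,\dots,z_j$. If this set is empty, it plays arbitrarily. Otherwise it plays within the cell, with weights

$$
w_t(e)=\exp\Big(-\eta\sum_{t'<t,\ t'\text{ not splitting}}\ell_{t'}(e)\Big),
\qquad
\eta=\sqrt{\frac{8\ln N}{\sigma^2T}}.
$$

Fix a best expert $i$ and a code that records its intervals. The corresponding cell always contains $i$. Let $\Phi_t$ be the total weight in this cell, and let $p_t$ be the strategy's distribution.

In a splitting round, $\Phi_t$ cannot increase. In any other round, the losses within the cell have range at most $\sigma$, so Hoeffding's lemma gives

$$
\ln\frac{\Phi_{t+1}}{\Phi_t}\le-\eta\langle p_t,\ell_t\rangle+\frac{\eta^2\sigma^2}{8}.
$$

We have $\Phi_1=N$ and $\Phi_{T+1}\ge w_{T+1}(i)$. The regret to $i$ on non-splitting rounds is therefore at most $\sigma\sqrt{T\ln N/2}$. It is also at most $\sigma T$, and hence at most $\sigma\sqrt{TK}$. Splitting rounds contribute at most $2\min\{n,T\}\le2\sqrt{nT}$.

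Finally, run Hedge over all $m^n$ strategies. By Lemma 2, the total regret is at most

$$
\sigma\sqrt{TK}+2\sqrt{nT}+\sqrt{2Tn\ln m}
\le C\Big(\varepsilon\sqrt{\Lambda\,dTK}+\Lambda\sqrt{dT}\Big),
$$

where we used $\bar\varepsilon\le\varepsilon+K^{-1/2}$.

To compare with Proposition 7, observe that

$$
\min\Big\{\sqrt{TK},\ \Lambda\sqrt{dT}+\varepsilon\sqrt{\Lambda dTK}\Big\}
\le\Lambda\sqrt{T\min\{d,K\}}+\Lambda^2\min\Big\{1,\frac{\varepsilon\sqrt d}{\Lambda^{3/2}}\Big\}\sqrt{TK}.
$$

The upper and lower bounds thus differ by a factor $O(\Lambda^2)$. ∎

## D Limitations

The max-norm rate is tight up to universal constants, but the approximate-rank bounds leave a gap of order at most $\Lambda^2$. At $\varepsilon=0$, we do not claim to improve on Koren and Livni (2017). The algorithms use full-information feedback and take the horizon and structural parameters as input. The polynomial running time applies to the randomized max-norm algorithm, whose guarantee is in expectation for each fixed loss matrix. Averaging over its randomness gives the same regret against adaptive adversaries, but we do not show that this average can be computed efficiently.
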